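# A Mean Projection Method with an Arbitrary Step Size for Uniformly Continuous Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We apply Goldstein's projection step at Mann's mean of all previous iterates, for a solvable monotone variational inequality in a Hilbert space. We prove that for every modulus of continuity $\omega$ there is one averaging matrix with which this method converges strongly for every monotone operator whose modulus is at most a multiple of $\omega$, every feasible starting point and every fixed step size, however large. The dependence on $\omega$ cannot be removed: each averaging matrix produces unbounded iterates on some solvable, uniformly continuous monotone problem in $\mathbb R^3$. The general matrix is obtained nonconstructively. We give explicit matrices for Lipschitz operators and for Hölder operators of exponent above $1/3$. A single matrix can give the residual $O(\rho_k/k)$ on all Lipschitz problems if and only if $\rho_k\to\infty$, whereas adaptive weights give $O(1/k)$ without knowledge of the Lipschitz constant.

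**Keywords:** averaging matrix; mean value iteration; projection method; strong convergence; variational inequalities

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and suppose that $F:C\to\mathcal H$ is uniformly continuous and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ on $C$. We look for $u\in C$ with

$$\langle F(u),c-u\rangle\ge0\quad\text{for all }c\in C. \tag{1}$$

The solution set $\mathrm{VIP}(F,C)$ is assumed nonempty throughout. For every step size $\tau>0$, it is the fixed-point set of Goldstein's operator [1]

$$G(x):=P_C(x-\tau F(x)).$$

Iterating $G$ works for strongly monotone Lipschitz operators and small $\tau$, but it fails for a rotation of the plane by a right angle. For monotone $L$-Lipschitz operators, the extragradient method of Korpelevich [2] and the subgradient extragradient method of Censor, Gibali and Reich [3] restore convergence by a second step, provided that $\tau<1/L$.

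A different remedy for a divergent iteration is due to Mann [4]; see also [5]. It applies the operator at a convex combination $\bar x_k=\sum_{j\le k}\alpha_{k,j}x_j$ of the past iterates. Buakird, Nimana and Petrot [6] combined these means with the subgradient extragradient step. They obtained weak convergence for $\tau<1/L$ and M-concentrating matrices $[\alpha_{k,j}]$. They asked for a variant that does not require $L$, and they drew attention to the choice of the matrix. No matrix removes the step-size condition from their method: for $C=\mathcal H$, $F=\mathrm{Id}$ and $\tau=1$, its iterates never move. We therefore drop the second step and ask how much the matrix alone can do in

$$x_{k+1}=P_C(\bar x_k-\tau F(\bar x_k)). \tag{2}$$

When $C=\mathcal H$, averaging $x$ with $G(x)$ merely shortens the step, and (2) includes the regularized iteration of Bruck [7]. With constraints this reduction is lost, and $\mathrm{Id}-G$ need not be monotone for any $\tau$. For instance, if $C=\{(a,b):b\ge0\}$ and $F(a,b)=(b,1-a)$, then $(\mathrm{Id}-G)(a,b)=(\tau b,b)$ near the origin. Hence the results for monotone equations and pseudocontractions [7,8] do not apply.

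The closest results that we know are the following. Fukushima [9] allowed any $\tau$, using a line search along $G(x)-x$ for smooth operators with positive definite Jacobian. The Lookahead method [10] is an instance of (2). It is analyzed for monotone Lipschitz operators in [11,12], with unprojected gradient steps and small $\tau L$. Cai and Zheng [13] obtained the residual $O(k^{-1/2})$ for projection steps with Halpern's anchor [14] and step sizes of order $1/(L\sqrt k)$. The optimal order $O(1/k)$ is known for anchored methods with extrapolation and steps of order $1/L$ [15–18]. Methods that do not require $L$, such as [19–22], adapt the step to observed values of $F$.

In this work, we show that a matrix fixed in advance can replace the extragradient step, the step-size condition and Lipschitz continuity together. For each modulus of continuity $\omega$, one matrix makes (2) converge strongly for all $\tau>0$, all $x_1\in C$ and all monotone operators whose modulus is at most a multiple of $\omega$ (Theorem 1). No matrix serves all moduli (Theorem 2). Theorem 1 is an existence result. For Lipschitz operators, and for Hölder exponents above $1/3$, we give explicit matrices that need one auxiliary vector (Theorem 3). We also determine exactly which residual rates one matrix can achieve on all Lipschitz problems (Theorem 4).

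## 2. Preliminaries

We write $S:=\mathrm{VIP}(F,C)$ and $f:=\tau F$, and we denote weak convergence by $\rightharpoonup$. For $v\in C$, the vector $n:=v-f(v)-Gv$ satisfies

$$\langle n,Gv-c\rangle\ge0\quad(c\in C),\qquad \|n\|=\operatorname{dist}(v-f(v),C)\le\|f(v)\|. \tag{3}$$

It follows that

$$\langle f(v),v-c\rangle\le\|v-Gv\|\,\big(\|f(v)\|+\|Gv-c\|\big)\quad(c\in C). \tag{4}$$

We call $\|v-Gv\|$ the *residual* at $v$. By Minty's lemma [23, Chapter III], a point $u\in C$ lies in $S$ if and only if $\langle f(c),c-u\rangle\ge0$ for all $c\in C$. Thus $S$ is closed and convex, and $\langle f(u),u'-u\rangle=0$ for $u,u'\in S$.

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{r\downarrow0}\omega(r)=0$. It satisfies $\omega(r)\le\omega(1)(1+r)$. An operator $F$ *has modulus* $\omega$ if $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ on its domain. Every uniformly continuous operator on a convex set has a modulus, and so it is bounded on bounded sets.

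We need two classical results.

**Proposition 1** (Browder, Hartman and Stampacchia; see [23, Chapter III]). *If $D\subset\mathcal H$ is nonempty, bounded, closed and convex, and $g:D\to\mathcal H$ is monotone and continuous, then $\mathrm{VIP}(g,D)\neq\emptyset$. If $g$ is strongly monotone, the solution is unique.*

**Proposition 2** (Bernstein; see [24, Chapter 4] and [25, Chapter 11]).

(i) *A polynomial $P$ of degree at most $k$ with $|P|\le1$ on $[-1,1]$ satisfies $|P(\zeta)|\le(|\zeta|+\sqrt{1+|\zeta|^2})^k\le e^{k|\zeta|}$ on $\mathbb C$.*

(ii) *If $\varphi$ is entire, $|\varphi(\zeta)|=O(e^{\sigma|\zeta|})$, and $|\varphi|\le K$ on $\mathbb R$, then $|\varphi'(0)|\le\sigma K$.*

## 3. Mann's Type Mean Projection Algorithm

A lower triangular matrix $[\alpha_{k,j}]_{k,j\ge1}$ is *averaging* if its entries are nonnegative, each row sums to one, and each column tends to zero.

> **Algorithm 1:** Mann's type mean projection method (Mann-MPM).
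>
> **Initialization:** Take $x_1\in C$, any $\tau>0$ and an averaging matrix $[\alpha_{k,j}]$.
>
> **Step 1:** Form $\bar x_k=\sum_{j=1}^k\alpha_{k,j}x_j$.
>
> **Step 2:** Put $x_{k+1}=P_C(\bar x_k-\tau F(\bar x_k))$. Increase $k$ by one and return to Step 1.

The limit in our convergence theorems is

$$u^*:=\operatorname*{argmin}_{u\in S}\Big\{\tfrac12\|u-x_1\|^2+\tau\langle F(u),u-x_1\rangle\Big\}. \tag{5}$$

The method commutes with translations. **In the lemmas and in the convergence proofs we therefore assume that $x_1=0\in C$.**

**Lemma 1.** *The minimizer (5) exists and is unique. If $\{v_k\}\subset C$ is bounded and $v_k-Gv_k\to0$, then*

$$\limsup_{k\to\infty}\,\langle u^*,\,u^*+f(u^*)-v_k-f(v_k)\rangle\le0.$$

**Proof.** Put $\psi(u):=\langle f(u),u\rangle$. For $w\in S$, $v\in C$ and $s\in(0,1)$, monotonicity at $v$ and $w_s:=(1-s)w\in C$ gives

$$\langle f(v),w-v\rangle-s\langle f(v),w\rangle\le\langle f(w_s),w-v\rangle-s\langle f(w_s),w\rangle. \tag{6}$$

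For $v\in S$, the left side equals $-s\psi(v)$. Let $w=\lambda u+(1-\lambda)u'$ with $u,u'\in S$ and $\lambda\in[0,1]$. Averaging (6) over $v=u,u'$, dividing by $s$ and letting $s\downarrow0$ shows that $\psi(w)\le\lambda\psi(u)+(1-\lambda)\psi(u')$. Thus $\psi$ is convex and continuous on $S$. Consequently $u^*$ exists, is unique, and satisfies

$$\langle u^*,w-u^*\rangle+\psi(w)-\psi(u^*)\ge0\quad(w\in S). \tag{7}$$

Pass to a subsequence along which the upper limit is attained and $v_k\rightharpoonup w\in C$. By monotonicity and (4), $\langle f(c),w-c\rangle\le0$ for all $c\in C$, so $w\in S$. Also $\langle f(v_k),v_k-u\rangle\to0$ for each $u\in S$, because this quantity is nonnegative and (4) applies. In particular, $\langle f(v_k),u^*-w\rangle\to0$.

Now take $v=v_k$ in (6), let $k\to\infty$, divide by $s$ and let $s\downarrow0$. This gives

$$\liminf_k\langle f(v_k),u^*\rangle=\liminf_k\langle f(v_k),w\rangle\ge\psi(w).$$

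The claim follows from (7). $\square$

The next notion covers both of our constructions. Let $h_k\in(0,1]$, $t_1:=2$ and $t_{k+1}:=t_k+h_k$. Sequences $\{q_k\},\{v_k\},\{z_k\}\subset C$ form an *anchored family* if, with $y_k:=t_{k+1}(q_{k+1}-v_k)$,

$$t_{k+1}z_{k+1}=t_kz_k+h_ky_k, \tag{8}$$

and if there are numbers $\beta_{k,j}\ge0$ such that

$$t_{k+1}v_k=\sum_{j\le k+1}\beta_{k,j}q_j,\qquad \sum_{j\le k+1}\beta_{k,j}=t_{k+1}-1,\qquad \beta_{k,j}\le\beta_{k-1,j}\quad(j<k). \tag{9}$$

The point $q_{k+1}$ will equal or approximate $Gv_k$. For such a family and $k\ge1$, we put

$$\begin{aligned}
n_{k+1}&:=v_k-f(v_k)-Gv_k, & \eta_k&:=t_{k+1}^2(1+\|f(v_k)\|)\,\|q_{k+1}-Gv_k\|,\\
r_{k+1}&:=t_{k+1}(f(z_{k+1})+n_{k+1}), & e_{k+1}&:=r_{k+1}+y_k.
\end{aligned}$$

For $k\ge2$, we put

$$M_k:=\sum_{j\le k}\beta_{k-1,j}\langle n_k,Gv_{k-1}-q_j\rangle,\qquad 
\Phi_k:=\tfrac12\|r_k\|^2+t_k\langle f(z_k),z_k\rangle+t_k\langle n_k,y_{k-1}\rangle.$$

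By (3), $M_k\ge0$. The energy $\Phi_k$ is modeled on the potentials of anchored methods [15–17,19]. The difficulty here is that $n_k$ is normal to $C$ at a point other than the one where $f$ is evaluated. The decrease of the columns in (9) resolves it without any condition on $\tau$.

**Lemma 2.** *For an anchored family, $k\ge2$ and $u\in S$,*

$$\Phi_{k+1}-\Phi_k\le\tfrac12\|e_{k+1}\|^2-\tfrac12\|r_k+y_k\|^2+2\eta_{k-1}, \tag{10}$$

$$\Phi_k\ge\tfrac12\|r_k+u\|^2-\tfrac12\|u\|^2+t_kM_k-\eta_{k-1}. \tag{11}$$

**Proof.** Fix $k$ and put $\delta_j:=\langle n_k,Gv_{k-1}-q_j\rangle$. By (3), $\delta_j\ge0$ for all $j$, and $t_k^2\delta_k\le\eta_{k-1}$. By (9), both $y_{k-1}$ and $y_k$ are affine combinations of the $q_j$, and

$$\langle n_k,y_{k-1}-Gv_{k-1}\rangle=M_k-t_k\delta_k, \tag{12}$$

$$\langle n_k,y_k-Gv_{k-1}\rangle=-t_{k+1}\delta_{k+1}+\sum_{j\le k+1}\beta_{k,j}\delta_j\le M_k+t_k\delta_k.$$

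Here we used $\beta_{k,j}\le\beta_{k-1,j}$ for $j<k$, and $\beta_{k,j}\le t_{k+1}-1\le t_k$ for $j=k,k+1$. Hence

$$t_k\langle n_k,y_k-y_{k-1}\rangle\le2\eta_{k-1}. \tag{13}$$

By (8),

$$\frac{t_kt_{k+1}}{h_k}(z_{k+1}-z_k)=t_{k+1}(y_k-z_{k+1})=t_k(y_k-z_k).$$

Monotonicity at $z_k$ and $z_{k+1}$ therefore gives

$$\begin{aligned}
t_{k+1}\langle f(z_{k+1}),z_{k+1}\rangle-t_k\langle f(z_k),z_k\rangle
&\le\langle t_{k+1}f(z_{k+1})-t_kf(z_k),y_k\rangle\\
&=\langle r_{k+1}-r_k,y_k\rangle-t_{k+1}\langle n_{k+1},y_k\rangle+t_k\langle n_k,y_k\rangle.
\end{aligned}$$

Completing the squares, we obtain

$$\Phi_{k+1}-\Phi_k\le\tfrac12\|r_{k+1}+y_k\|^2-\tfrac12\|r_k+y_k\|^2+t_k\langle n_k,y_k-y_{k-1}\rangle,$$

and (13) yields (10). For (11), write

$$\Phi_k=\tfrac12\|r_k\|^2+\langle r_k,u\rangle+t_k\langle f(z_k),z_k-u\rangle+t_k\langle n_k,y_{k-1}-u\rangle.$$

The third term is nonnegative. By (3) and (12), the fourth is at least $t_kM_k-\eta_{k-1}$. $\square$

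**Lemma 3.** *Suppose that an anchored family satisfies $t_k\to\infty$, $\eta_k\to0$, $M_k\to0$ and $z_{k+1}-v_k\to0$, and that $\{y_k\}$ is bounded. Then $z_k\to u^*$ and $v_k\to u^*$.*

**Proof.** Write $u:=u^*$. By (8), $z_{k+1}$ is a convex combination of $z_k$ and $y_k$. Hence $\{z_k\}$ and $\{v_k\}$ are bounded. Moreover,

$$\|y_k+t_{k+1}(f(v_k)+n_{k+1})\|\le\eta_k,$$

so that $v_k-Gv_k=f(v_k)+n_{k+1}\to0$. From monotonicity, (1), (3) and (9),

$$t_{k+1}\langle f(v_k),v_k-u\rangle\ge\sum_j\beta_{k,j}\langle f(u),q_j-u\rangle-\langle f(u),u\rangle\ge-\langle f(u),u\rangle,$$

$$t_{k+1}\langle n_{k+1},v_k-u\rangle=\sum_j\beta_{k,j}\langle n_{k+1},q_j-u\rangle-\langle n_{k+1},u\rangle\ge-M_{k+1}-\langle n_{k+1},u\rangle.$$

Adding these inequalities, we find

$$\langle y_k-u,v_k-u\rangle\le\langle u,\,u+f(u)-v_k-f(v_k)\rangle+o(1).$$

By Lemma 1, the numbers $c_k:=\langle y_k-u,z_{k+1}-u\rangle$ satisfy $\limsup_k c_k\le0$. Finally, (8) and the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ give

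$$t_{k+1}\|z_{k+1}-u\|^2\le t_k\|z_k-u\|^2+2h_kc_k.$$

Summing and dividing by $t_{k+1}$ proves the claim. $\square$

We next show that a strongly monotone problem can be solved to a prescribed accuracy with weights that do not depend on the problem. A *word* is a formal expression built from a symbol $p$ by finitely many operations of two kinds: applying a symbol $T$, and forming a convex combination with specified weights. Given a self-map $T$ of a convex set and a point $p$ of that set, a word $W$ has a value $W(T,p)$. In evaluating $W$ from the inside out, each application of $T$ takes place at a convex combination of $p$ and earlier values of $T$.

The proof below combines two known ideas. One is to solve the variational inequality on the convex hull of generated points, as in simplicial decomposition [26]. The other is the use of means on spaces of bounded functions, as in nonlinear ergodic theory [27].

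**Lemma 4.** *Let $\omega$ be a modulus and let $B,\varepsilon>0$. There is a word $W$, whose last operation is an application of $T$, with the following property. Let $D$ be a closed convex set of diameter at most $B$ in any Hilbert space, and let $p\in D$. Let $g$ be a $\frac12$-strongly monotone operator on $D$ with modulus $\omega$ and $\sup_D\|g\|\le B$. Then, for $T:=P_D(\mathrm{Id}-g)$, the point $q:=W(T,p)$ satisfies $\|q-Tq\|\le\varepsilon$.*

**Proof.** Call such a triple $(D,p,g)$ an instance. Its map $T$ has modulus $r+\omega(r)$ and, by Proposition 1, a unique fixed point $x^*$. It suffices to find, for each $\delta>0$, a word $W$ with $\|W(T,p)-x^*\|\le\delta$ in all instances. Indeed, for small $\delta$ the word $T(W)$ then has the required property.

Suppose that this fails for some $\delta$. For each word choose an instance in which its error exceeds $\delta$. Index the chosen instances by a set $I$, and translate them so that $p_i=0$. Write $W_i:=W(T_i,p_i)$, and define $\varphi_W\in\ell^\infty(I)$ by $\varphi_W(i):=\|W_i-x_i^*\|^2$.

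*Step 1: a mean for which all words fail.* The set

$$\{\varphi\in\ell^\infty(I):\varphi\ge\varphi_W\text{ for some word }W\}$$

is convex, since convex combinations of words are words. It is disjoint from the open convex set $U:=\{\varphi:\sup\varphi<\delta^2\}$. By the Hahn–Banach theorem, some nonzero continuous linear functional $\mu$ satisfies $\mu(\varphi_W)\ge\sup_U\mu$ for all $W$. Since $U$ is stable under subtraction of nonnegative functions, $\mu$ is positive. After normalizing so that $\mu(1)=1$, we have

$$\mu(\varphi_W)\ge\delta^2\quad\text{for every word }W. \tag{14}$$

*Step 2: merging the instances.* Equip the bounded families $x=(x_i)_{i\in I}$, $x_i\in\mathcal H_i$, with the form $\langle x,y\rangle:=\mu(i\mapsto\langle x_i,y_i\rangle)$. Factor out the null vectors and complete, obtaining a Hilbert space $\widehat{\mathcal H}$. Let $\widehat D$ be the closure of the image of $\prod_iD_i$. It is bounded and convex. For every $s>0$,

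$$\|g_i(x_i)-g_i(y_i)\|^2\le\omega(s)^2+(2B/s)^2\|x_i-y_i\|^2.$$

Applying $\mu$ shows that $x\mapsto(g_i(x_i))$ is well defined on equivalence classes and uniformly continuous. It extends to a continuous operator $\widehat g$ on $\widehat D$, which is $\frac12$-strongly monotone because $\mu$ is positive.

Put $\widehat T:=P_{\widehat D}(\mathrm{Id}-\widehat g)$. Applying $\mu$ to the inequalities

$$\langle x_i-g_i(x_i)-T_ix_i,\;y_i-T_ix_i\rangle\le0\qquad(x_i,y_i\in D_i)$$

shows that $\widehat Tx=(T_ix_i)$ on $\prod_iD_i$. In particular, $(x_i^*)$ is a fixed point of $\widehat T$. It is the only one, by strong monotonicity.

*Step 3: an invariant convex set contains the solution.* Let $E\subset\widehat D$ be the closure of $\{(W_i):W\text{ is a word}\}$. This set is convex and $\widehat T$-invariant. By Proposition 1, some $u\in E$ satisfies $u=P_E(u-\widehat g(u))$. The point of $\widehat D$ nearest to $u-\widehat g(u)$ is $\widehat Tu$. It lies in $E$, so it is also the nearest point of $E$. Thus $\widehat Tu=u$, and hence $(x_i^*)=u\in E$. This contradicts (14). $\square$

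We can now prove the main result.

**Theorem 1.** *For every modulus $\omega$ there is an averaging matrix with the following property. Let $C$ be a closed convex set in any real Hilbert space. Let $F:C\to\mathcal H$ be monotone with modulus $K\omega$ for some $K>0$, and assume that $\mathrm{VIP}(F,C)\ne\emptyset$. Then, for every $\tau>0$ and every $x_1\in C$, the sequences $\{\bar x_k\}$ and $\{x_k\}$ of Mann-MPM converge strongly to the solution (5).*

**Proof.** We may assume that $\omega(1)\le1$. The method runs in stages, and in this proof $k$ counts stages.

*Step 1: the matrix.* Put $h_k:=1/k$, $\theta_k:=h_k/(1+h_k)=1/(k+1)$ and $z_1=q_1:=x_1$. Then $t_k\to\infty$. Stage $k$ computes

$$p_k:=\frac{h_kx_1+t_kz_k}{t_{k+1}},\qquad q_{k+1}:=W_k(T_k,p_k),\qquad z_{k+1}:=(1-\theta_k)p_k+\theta_kq_{k+1},$$

where

$$T_k(x):=G\big((1-\theta_k)p_k+\theta_kx\big).$$

The words $W_k$ are chosen in Step 2. They depend only on $\omega$ and $k$, and each ends with an application of $T$.

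List the computed values of $G$ consecutively as $x_2,x_3,\dots$. Each $q_j$ is a member of the list $x_1,x_2,\dots$. Each argument of $G$ is a convex combination of earlier members, with weights independent of the problem. So the procedure has the form (2).

Define $\beta_{0,1}:=1$, $\beta_{k,j}:=(1-\theta_k)\beta_{k-1,j}$ for $j\le k$, and $\beta_{k,k+1}:=\theta_kt_{k+1}$. By induction, as an identity between formal combinations,

$$t_{k+1}z_{k+1}=x_1+\sum_{j\le k+1}\beta_{k,j}q_j,\qquad\sum_{j\le k+1}\beta_{k,j}=t_{k+1}-1. \tag{15}$$

Hence the weight of any fixed iterate in $z_k$, and so in $p_k$, tends to zero. An argument of $G$ in stage $k$ gives an iterate from an earlier stage at most its weight in $p_k$. The matrix is therefore averaging.

Now put $x_1=0$ and $v_k:=z_{k+1}$. The definition of $z_{k+1}$ is equivalent to (8), and (15) gives (9). Thus we have an anchored family.

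*Step 2: the words.* Say that a problem has *level* $m\in\mathbb N$ if $f$ has modulus $m\omega$ and $\|f(0)\|\le m$. Every problem in the statement has some level. At level $m$,

$$\|f(x)\|\le m(2+\|x\|),\qquad\|Gx\|\le\|x\|+\|f(x)\|.$$

Suppose that $W_1,\dots,W_{k-1}$ have been chosen. They involve a fixed finite number of evaluations of $G$. So there is a number $B_k$ with $\|f(p_k)\|\le B_k$ for all problems of level at most $k$.

Let $W_k$ be the word of Lemma 4 for the modulus $r+k\omega(r)$ and

$$B=4(B_k+k),\qquad\varepsilon=\frac{2^{-k}}{t_{k+1}^2(1+B)}.$$

*Step 3: convergence.* Fix a problem of level $m$, and let $k\ge2m+1$, so that $(1+m)\theta_k\le\frac12$. Put

$$R_k:=2(\|f(p_k)\|+m),\qquad D_k:=\{x\in C:\|x-p_k\|\le R_k\}.$$

For $x\in D_k$ and $v:=(1-\theta_k)p_k+\theta_kx$, we have

$$\|f(v)\|\le\tfrac12R_k+m\theta_kR_k\le R_k,$$

$$\|T_kx-p_k\|\le\|v-p_k\|+\|f(v)\|\le\tfrac12R_k+(1+m)\theta_kR_k\le R_k.$$

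Hence $T_k$ maps $D_k$ into itself. On this set $T_k=P_{D_k}(\mathrm{Id}-g_k)$, where

$$g_k(x):=(1-\theta_k)(x-p_k)+f\big((1-\theta_k)p_k+\theta_kx\big).$$

The operator $g_k$ is $\frac12$-strongly monotone and has modulus $r+k\omega(r)$. Both $\operatorname{diam}D_k$ and $\sup_{D_k}\|g_k\|$ are at most $2R_k\le4(B_k+k)$. Since $Gv_k=T_kq_{k+1}$ and $\|f(v_k)\|\le R_k$, Lemma 4 gives $\eta_k\le2^{-k}$.

Since $v_k=z_{k+1}$, we have $e_{k+1}=t_{k+1}(q_{k+1}-Gv_k)$, so $\|e_{k+1}\|\le\eta_k$. By (10), $\{\Phi_k\}$ is bounded above. By (11), $\{r_k\}$ and $\{t_kM_k\}$ are bounded, and then so is $y_k=e_{k+1}-r_{k+1}$. Lemma 3 yields $z_k\to u^*$.

It follows that $p_k\to u^*$ and that $\{R_k\}$ is bounded. Every argument of $G$ in stage $k$ lies within $\theta_kR_k\to0$ of $p_k$. The whole sequence of mean iterates thus converges to $u^*$. By continuity of $G$, so do the iterates. $\square$

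**Example 1.** Take $\omega(r)=\sum_{n\ge1}2^{-n}r^{1/n}$. The resulting matrix serves all Lipschitz and all Hölder continuous monotone operators at once, whatever their exponents and constants and whatever the step size.

The order of the quantifiers in Theorem 1 cannot be reversed.

**Theorem 2.** *For every averaging matrix and every $\tau>0$, there are a closed convex set $C\subset\mathbb R^3$, a uniformly continuous monotone operator $F:\mathbb R^3\to\mathbb R^3$ with $\mathrm{VIP}(F,C)\neq\emptyset$, and a point $x_1\in C$ for which the sequence $\{\bar x_k\}$ of Mann-MPM is unbounded.*

**Proof.** By scaling $F$, we may take $\tau=1$. Let

$$C:=\{(a,b,s):b\ge a^2,\ s\ge0\},\qquad F(a,b,s):=(g(a),s,-b),\qquad x_1:=(1,1,0),$$

where $g:\mathbb R\to\mathbb R$ is odd, bounded, continuous and nondecreasing. Then $F$ is monotone and uniformly continuous, and $0$ is a solution.

Write $x_k=(a_k,b_k,s_k)$, and use bars for means. The optimality conditions of the projection read

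$$\bar a_k-g(\bar a_k)=(1+2\lambda_k)a_{k+1},\qquad b_{k+1}=\bar b_k-\bar s_k+\lambda_k,\qquad s_{k+1}=\bar s_k+\bar b_k, \tag{16}$$

where $\lambda_k=\max\{0,\,a_{k+1}^2-\bar b_k+\bar s_k\}$. In particular, once $\bar x_k$ is given, different values of $g(\bar a_k)$ yield different values of $a_{k+1}$.

Define $N_1:=0$ and $N_{k+1}:=\bar N_k+1$. As the columns of the matrix tend to zero, $\liminf N_k\ge\liminf N_k+1$. Hence $N_k\to\infty$, and $\varepsilon_k:=\sup_{j\ge k}N_{j+1}^{-1/4}$ decreases to zero.

*Step 1: a function $g$ with $|g(\bar a_k)|>\varepsilon_k$ for all $k$.* Let $\mathbb K$ be the countable field generated by the entries of the matrix. Starting from $g_0=\tanh$, we construct odd, bounded, continuous, strictly increasing functions $g_k$, and we compute $x_{k+1}$ with $g_k$. We require that:

- $g_k$ agrees with $g_{k-1}$ at $\bar a_1,\dots,\bar a_{k-1}$, and $|g_k(\bar a_k)|>\varepsilon_k$;
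- the first coordinates of the distinct points among $x_1,\dots,x_{k+1}$ are linearly independent over $\mathbb K$.

If $\bar x_k$ equals an earlier mean, take $g_k=g_{k-1}$. Then $x_{k+1}$ repeats an earlier iterate, and both requirements hold.

Otherwise, linear independence gives $\bar a_k\ne0$ and $\bar a_k\ne\pm\bar a_j$ for $j<k$. So $c:=g_{k-1}(|\bar a_k|)$ is positive and differs from all the values $c_j:=g_{k-1}(|\bar a_j|)>\varepsilon_k$, $j<k$. There is a nonempty open interval $J\subset(\varepsilon_k,\infty)$ such that each $c'\in J$ is the image of $c$ under an odd increasing homeomorphism $\pi$ of $\mathbb R$ with

$$\pi(c_j)=c_j\quad(j<k),\qquad|\pi(r)-r|\le2^{-k}\quad(r\ge2\varepsilon_k).$$

Indeed, if $c>\varepsilon_k$, take a small neighborhood of $c$. If $c\le\varepsilon_k$, take $J=(\varepsilon_k,d)$ with $d=\min\{2\varepsilon_k,c_1,\dots,c_{k-1}\}$, and let $\pi$ be the identity on $[d,\infty)$.

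For all but countably many $c'\in J$, the function $g_k:=\pi\circ g_{k-1}$ puts $a_{k+1}$ outside the $\mathbb K$-span of $a_1,\dots,a_k$. Any such choice meets both requirements.

For $l\ge k$, the functions $\max\{g_l,2\varepsilon_k\}$ and $\max\{g_{l-1},2\varepsilon_k\}$ differ by at most $2^{-l}$ on $[0,\infty)$. Thus $\|g_l-g_{k-1}\|_\infty\le2\varepsilon_k+2^{1-k}$. The functions $g_k$ converge uniformly, and their limit $g$ has all the required properties.

*Step 2: divergence.* Suppose that $\{\bar x_k\}$ is bounded. Then so are $\{x_k\}$ and $\{\lambda_k\}$. Since $a^2\le b$ on $C$, (16) gives a constant $K>0$ with

$$\varepsilon_k^2\le g(\bar a_k)^2\le K(\bar b_k+b_{k+1}).$$

For $V_k:=2s_k+b_k\ge0$, we get

$$V_{k+1}=\bar V_k+\bar b_k+b_{k+1}\ge\bar V_k+\varepsilon_k^2/K.$$

Induction on $j$ shows that $V_j\ge\varepsilon_k^2N_j/K$ for $j\le k+1$. Hence $V_{k+1}\ge N_{k+1}^{1/2}/K\to\infty$, a contradiction. $\square$

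## 4. Explicit Matrices and Rate Results

For more regular operators, a whole stage can be replaced by one evaluation of $G$. The following scheme is related to the anchored Popov method of Tran-Dinh and Luo [28], but it acts on the nonmonotone operator $\mathrm{Id}-G$.

> **Algorithm 2:** Mann-MPM with explicit weights.
>
> **Initialization:** Take $x_1\in C$, any $\tau>0$ and $h_1\in(0,\frac14]$. Put $z_1=x_1$ and $t_1=2$.
>
> **Step 1:** Put $t_{k+1}=t_k+h_k$ and
> $$\bar x_k=\frac{h_kx_1+t_k\big((1-h_k)z_k+h_kx_k\big)}{t_{k+1}},\qquad x_{k+1}=P_C(\bar x_k-\tau F(\bar x_k)).$$
>
> **Step 2:** Put
> $$z_{k+1}=\frac{h_kx_1+t_kz_k}{t_{k+1}}+h_k(x_{k+1}-\bar x_k).$$
> Choose $h_{k+1}\in[h_k/2,h_k]$. Increase $k$ by one and return to Step 1.

Despite the minus sign in Step 2, this is a mean value iteration.

**Proposition 3.** *In Algorithm 2, $\bar x_k$ and $z_k$ are convex combinations of $x_1,\dots,x_k$, with weights depending only on $\{h_j\}$. If $\sum_kh_k=\infty$, the weights of $\bar x_k$ form an averaging matrix. When $x_1=0$, the sequences $q_k:=x_k$, $v_k:=\bar x_k$ and $z_k$ form an anchored family with $\eta_k=0$.*

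**Proof.** By induction,

$$t_kz_k=x_1+\sum_{j\le k}\gamma_{k,j}x_j,\qquad t_{k+1}\bar x_k=x_1+\sum_{j\le k}\beta_{k,j}x_j.$$

Here $\gamma_{1,1}=1$, $\gamma_{k+1,k+1}=h_kt_{k+1}$ and, for $j\le k$,

$$\beta_{k,j}=(1-h_k)\gamma_{k,j}+h_kt_k\mathbf 1_{j=k},\qquad\gamma_{k+1,j}=(1-h_k+h_k^2)\gamma_{k,j}-h_k^2t_k\mathbf 1_{j=k}.$$

All updates are affine, so $\sum_j\gamma_{k,j}=t_k-1$ and $\sum_j\beta_{k,j}=t_{k+1}-1$. Since $\gamma_{k,k}\ge h_kt_k$, we have $\gamma_{k+1,k}\ge h_kt_k(1-h_k)^2$. Thus all coefficients are nonnegative.

Because $h_k\le\frac14$, for $j\le k$ we also have

$$\beta_{k+1,j}\le(1-h_k/2)(1-h_k+h_k^2)\gamma_{k,j}\le(1-h_k)\gamma_{k,j}\le\beta_{k,j}.$$

This gives (9), with $\beta_{k,k+1}=0$, and Step 2 is (8). Finally, $\alpha_{k,j}=(\beta_{k,j}+\mathbf 1_{j=1})/t_{k+1}\to0$ if $t_k\to\infty$. $\square$

Put $w_k:=y_k-t_k(x_k-z_k)$. Steps 1 and 2 give

$$t_{k+1}(z_{k+1}-\bar x_k)=h_kw_k,\qquad w_{k+1}=y_{k+1}-y_k+h_kw_k, \tag{17}$$

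$$e_{k+1}=t_{k+1}\big(f(z_{k+1})-f(\bar x_k)\big). \tag{18}$$

We also use the nonnegative quantity

$$\Theta_k:=\|y_k\|^2+t_{k+1}M_{k+1}=\|y_k\|^2+t_{k+1}\langle n_{k+1},\,y_k-x_{k+1}+x_1\rangle.$$

It can be computed with no further evaluation of $F$ or $P_C$.

**Lemma 5.** *Consider Algorithm 2.*

(i) *If $\|e_{k+1}\|\le\frac14\|w_k\|+\kappa_k$ for all large $k$, where $\kappa_k\ge0$ and $\sum_k\kappa_k^2<\infty$, then $\{\Theta_k\}$ is bounded.*

(ii) *If $\{\Theta_k\}$ is bounded and $t_k\to\infty$, then $\bar x_k\to u^*$, $x_k\to u^*$ and $\|\bar x_k-G\bar x_k\|=O(1/t_{k+1})$.*

**Proof.** (i) By (17), $w_k=(r_k+y_k)-e_k+h_{k-1}w_{k-1}$. For large $k$, therefore,

$$\|w_k\|\le\|r_k+y_k\|+\kappa_{k-1}+\tfrac12\|w_{k-1}\|,$$

which implies

$$\|w_k\|^2\le3\|r_k+y_k\|^2+6\kappa_{k-1}^2+\tfrac12\|w_{k-1}\|^2.$$

Also $\frac12\|e_{k+1}\|^2\le\frac1{16}\|w_k\|^2+\kappa_k^2$. Inserting both estimates in (10), we obtain

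$$\Phi_{k+1}+\tfrac1{12}\|w_k\|^2\le\Phi_k+\tfrac1{12}\|w_{k-1}\|^2+\kappa_{k-1}^2+\kappa_k^2.$$

By (11), the sequences $\{r_k\}$, $\{w_k\}$ and $\{t_kM_k\}$ are bounded. Then so are $\{e_k\}$ and $\{y_k\}$.

(ii) The sequence $\{y_k\}$ is bounded, which is the asserted rate, and $M_k\to0$. By (17), $\{w_k\}$ is bounded and $z_{k+1}-\bar x_k\to0$. Lemma 3 and the continuity of $G$ finish the proof. $\square$

**Theorem 3.** *Let $F$ be monotone with $\mathrm{VIP}(F,C)\ne\emptyset$, and let $\tau>0$ and $x_1\in C$ be arbitrary. The sequences $\{\bar x_k\}$ and $\{x_k\}$ of Algorithm 2 converge strongly to the solution (5) in each of the following cases.*

(i) *$F$ is $L$-Lipschitz, $\sum_kh_k=\infty$, and $\tau Lh_k\le\frac14$ for all large $k$. The last condition is automatic if $h_k\to0$. In this case*

$$\|\bar x_k-G\bar x_k\|=O\big(1/(h_1+\dots+h_k)\big).$$

(ii) *$F$ has modulus $L(r+r^\nu)$ for some $L>0$ and $\nu\in(\frac13,1)$, and $h_k=1/(k+3)$.*

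(iii) *$F$ is Lipschitz, and the weights are chosen adaptively: $h_{k+1}=h_k/2$ if $h_k\Theta_k>1$, and $h_{k+1}=h_k$ otherwise. In this case $\|\bar x_k-G\bar x_k\|=O(1/k)$.*

*The implied constants depend on the problem and on the parameters.*

**Proof.** (i) By (17) and (18), $\|e_{k+1}\|\le\tau Lh_k\|w_k\|$. Apply Lemma 5 with $\kappa_k=0$.

(ii) Put $\sigma_k:=t_{k+1}h_k^{\nu/(1-\nu)}$. By (17), (18) and Young's inequality, there is a constant $K$ such that, for large $k$,

$$\|e_{k+1}\|\le\tau L\big(h_k\|w_k\|+\|w_k\|^\nu\sigma_k^{1-\nu}\big)\le\tfrac14\|w_k\|+K\sigma_k.$$

Since $t_{k+1}=O(\log(k+1))$ and $2\nu/(1-\nu)>1$, we have $\sum_k\sigma_k^2<\infty$. Apply Lemma 5.

(iii) Suppose that $h_k$ is halved infinitely often. Then $h_k\to0$, so $\{\Theta_k\}$ is bounded by Lemma 5(i), which does not require $t_k\to\infty$. Hence $h_k\Theta_k\to0$, contradicting the rule. So $h_k$ is eventually a constant $h>0$, and $\Theta_k\le1/h$ from then on. Lemma 5(ii) applies. $\square$

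**Remark 1.** No weights, adaptive or not, improve the order $1/k$ in the worst case. Fix $k\ge2$ and take $C=\mathbb R$, $\tau F(x)=x/k$ and $x_1=1$. Then $\bar x_k\ge(1-1/k)^{k-1}$, so the residual at step $k$ is at least $1/(\mathrm ek)$.

Our last result gives the exact cost of fixing the matrix before the problem is known.

**Theorem 4.** *For a sequence $\{\rho_k\}$ of positive numbers, the following are equivalent.*

(a) *There is an averaging matrix with which Mann-MPM satisfies $\|\bar x_k-G\bar x_k\|=O(\rho_k/k)$ for every solvable monotone Lipschitz problem in a Hilbert space, every $\tau>0$ and every $x_1\in C$. The constant may depend on all these data.*

(b) *$\rho_k\to\infty$.*

**Proof.** Assume (b). The numbers

$$s_k:=\min\Big\{\tfrac14,\ \max\big\{1/k,\ \sup_{j\ge k}1/\rho_j\big\}\Big\}$$

decrease to zero. Put $h_1:=\frac14$ and $h_{k+1}:=\max\{h_k/2,s_{k+1}\}$. Then $h_k\ge s_k$, $h_{k+1}\in[h_k/2,h_k]$, $h_k\to0$ and $\sum_kh_k=\infty$. For large $k$, we have $h_1+\dots+h_k\ge kh_k\ge k/\rho_k$. Proposition 3 and Theorem 3(i) give (a).

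Now assume (a), and suppose that $\rho_k$ is bounded on an infinite set $\mathcal K\subset\mathbb N$. For $\ell\ge1$, regard $C=\mathcal H=L^2([-\ell,\ell];\mathbb C)$ as a real Hilbert space. Take $\tau=1$ and $(Fx)(s):=\mathrm is\,x(s)$. This operator is monotone and $\ell$-Lipschitz, and $0$ is a solution.

We have $\bar x_k(s)=Q_k(s)x_1(s)$, where $Q_k$ is a polynomial of degree less than $k$ with $Q_k(0)=1$. It depends only on the matrix. The residual is $\|sQ_k(s)x_1(s)\|_{L^2}$. By the uniform boundedness principle, there is $K_\ell<\infty$ with

$$|ksQ_k(s)|\le K_\ell\qquad(k\in\mathcal K,\ |s|\le\ell).$$

For $k\in\mathcal K$, the polynomial $\varphi_k(\zeta):=\zeta Q_k(\zeta/k)$ has degree at most $k$, satisfies $\varphi_k'(0)=1$, and is bounded by $K_\ell$ on $[-k\ell,k\ell]$. Proposition 2(i) gives

$$|\varphi_k(\zeta)|\le K_\ell\, e^{|\zeta|/\ell}\qquad(\zeta\in\mathbb C,\ \ell\ge1).$$

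By Montel's theorem, a subsequence converges locally uniformly to an entire function $\varphi$. It obeys all these growth bounds, is bounded by $K_1$ on $\mathbb R$, and has $\varphi'(0)=1$. Proposition 2(ii) yields $1\le K_1/\ell$ for every $\ell\ge1$, which is impossible. $\square$

## 5. Some Concluding Remarks

For solvable monotone variational inequalities, Mann's means make the plain projection step strongly convergent at every step size. It suffices to know a modulus of continuity up to a constant factor, and no matrix works without some such restriction. For Lipschitz operators, a fixed matrix comes within an arbitrarily slowly growing factor of the optimal residual order, and adaptive weights remove that factor. Two questions remain.

(i) The proof of Lemma 4 gives no bound on the length of its words, so Theorem 1 gives no rate in terms of evaluations of $G$. We do not know explicit matrices for Hölder exponents $\nu\le1/3$, nor whether this threshold is intrinsic to Algorithm 2.

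(ii) Theorem 1 assumes a modulus on all of $C$. For unbounded $C$, it would be useful to treat operators of prescribed superlinear growth that are uniformly continuous only on bounded sets.
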